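# Subgradients with Remainder for Orthogonally Invariant Matrix Functions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For an arbitrary orthogonally invariant function of real matrices, the matrices which satisfy the subgradient inequality with a prescribed remainder are described by an inequality for vectors. The remainder may be a loss which is monotone under weak majorization and vanishes faster than linearly at zero, or a convex symmetric gain. The description is exact up to an absolute constant in the argument of the remainder. For a norm and zero remainder it reduces to Watson's formula for the subdifferential.

## 1. INTRODUCTION

Let $F$ be a function on the real $m\times n$ matrices, $m\ge n$, with values in $(-\infty,\infty]$ and finite at $A$. Write $\langle X,Y\rangle=\operatorname{trace}(X^TY)$, and let $\sigma(X)$ be the vector of singular values of $X$ in descending order. For a real function $\rho$ on $\mathbb R^n$, put

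$$\partial_\rho F(A)=\{G: F(B)\ge F(A)+\langle G,B-A\rangle+\rho(\sigma(B-A))\ \text{ for all } B\}.\tag{1.1}$$

When $\rho=0$ this is the subdifferential, which Watson [12] determined for every orthogonally invariant norm. A positive $\rho$ measures the growth of $F$ above a supporting hyperplane. A negative $\rho$ measures the failure of convexity or, when it is used with $-F$, the error of a linear approximation.

The aim here is to describe (1.1) for every orthogonally invariant $F$, without assuming convexity or continuity. Two kinds of remainder are allowed:

- negative remainders which are monotone under weak majorization and vanish faster than linearly at zero, such as $-\omega(\|B-A\|)$ with any orthogonally invariant norm and any nondecreasing $\omega(t)=o(t)$;
- nonnegative convex symmetric remainders.

The description (Theorem 2) changes only the scale of the argument of $\rho$, and does so by an absolute constant. This constant does not depend on $F$, $\rho$, the dimensions or the gaps between the singular values. The reason is that (1.1) need only be tested on matrices which, in singular vector bases of $A$, split into blocks with at most two rows and columns.

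Notation and earlier work are covered in Section 2, the reduction to small blocks is proved in Section 3, and the characterization follows in Section 4. The numerical constants have not been optimized.

## 2. ORTHOGONALLY INVARIANT FUNCTIONS

Suppose that $F(UXV^T)=F(X)$ for all orthogonal $U,V$. Then $F=f\circ\sigma$, where $f$ is *symmetric*, meaning invariant under signed permutations. The $m\times n$ diagonal matrix with diagonal $y$ is written $\operatorname{Diag}y$, and $\operatorname{diag}X\in\mathbb R^n$ is the diagonal of $X$.

For a norm, [12, Theorem 2] states that $\partial F(A)$ is the convex hull of

$$\{U(\operatorname{Diag}d)V^T:\ A=U(\operatorname{Diag}\sigma(A))V^T,\ d\in\partial f(\sigma(A))\}.\tag{2.1}$$

The hull can be omitted, and the formula holds for convex $f$; see Ziętak [13] and Lewis [8]. Lewis and Sendov [9] extended it to the regular and limiting subdifferentials of nonconvex functions, and Bùi, Bùi and Clason [4] to spectral decomposition systems. Second order limits, for functions of eigenvalues, are treated by Ding, Sarabi and Wang [5].

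In these results the remainder is either absent or asymptotic. Remainders valid for all $B$ and in all dimensions are available in special situations. Multiples of the squared Frobenius norm are covered by the envelope identity of Drusvyatskiy and Kempton [6], and Ball, Carlen and Lieb [1] give sharp inequalities when $F$ is a Schatten norm. For a general remainder, the obvious analogue of (2.1) is false (Example 1).

Let $u^*$ denote the decreasing rearrangement of $(|u_i|)$. Write $u\prec v$ if each partial sum of $u^*$ is at most the corresponding sum of $v^*$, adding zero components when necessary. Equivalently, $u$ is a convex combination of signed permutations of $v$. If $u\prec v$ and $\hat u\prec\hat v$, then $u+\hat u\prec v^*+\hat v^*$ and $u^T\hat u\le v^{*T}\hat v^*$. The following inequalities of Fan, Mirsky and von Neumann will be used freely [3, 10]:

$$\operatorname{diag}X\prec\sigma(X),\qquad \sigma(X+Y)\prec\sigma(X)+\sigma(Y),$$
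$$\sigma(X)-\sigma(Y)\prec\sigma(X-Y),\qquad \langle X,Y\rangle\le\sigma(X)^T\sigma(Y).$$

A *root* is one of the vectors $e_i-e_k$, $e_i+e_k$ $(i<k)$, or $e_i$. The reflection

$$R_\alpha y=y-\kappa_\alpha(\alpha^Ty)\alpha,\qquad \kappa_\alpha=2/\alpha^T\alpha,$$

in a root $\alpha$ is a signed permutation.

A *configuration* consists of a vector $y\in\mathbb R^n$, a set of roots with disjoint supports, and a number $t_\alpha\in[0,2^{-1/2}]$ for each of these roots. At most one of the roots may have the form $e_i$, and none may if $m=n$. Put

$$x=y+\sum_\alpha t_\alpha^2(R_\alpha y-y),\qquad w=\sum_\alpha t_\alpha(R_\alpha y-y).\tag{2.2}$$

Choose angles $|\theta_\alpha|\le\pi/4$ with $|\sin\theta_\alpha|=t_\alpha$, and form products $U_0,V_0$ of plane rotations as follows. For $\alpha=e_i\mp e_k$, the plane $(i,k)$ is rotated through $\theta_\alpha$ by $U_0$ and through $\pm\theta_\alpha$ by $V_0$. For $\alpha=e_i$, the plane $(i,n+1)$ is rotated through $2\theta_\alpha$ by $U_0$. The matrix $E=U_0(\operatorname{Diag}y)V_0^T$ will be called *elementary*. A calculation in each block gives

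$$\sigma(E)=y^*,\qquad \operatorname{diag}E=x,\qquad \sigma(E-\operatorname{Diag}y)=w^*.\tag{2.3}$$

It also shows that the singular values of the off-diagonal part of $E$ are the moduli of the components of $\sum_\alpha t_\alpha(1-t_\alpha^2)^{1/2}(R_\alpha y-y)$.

Let $a\in\mathbb R^n$. The singular values of the off-diagonal part are $\prec2\sigma(E-\operatorname{Diag}a)$. Hence $w\prec3\sigma(E-\operatorname{Diag}a)$, and then $y-a\prec4\sigma(E-\operatorname{Diag}a)$. With moduli taken componentwise, it follows that

$$\tfrac12\sigma(E-\operatorname{Diag}a)\prec|y-a|+|w|\prec7\sigma(E-\operatorname{Diag}a).\tag{2.4}$$

Finally, a signed permutation $P$ acts on matrices by $P\cdot X=(P\oplus I_{m-n})X|P|^T$. This action preserves singular values, diagonal matrices and elementary matrices, and $\operatorname{diag}(P\cdot X)=P\operatorname{diag}X$.

## 3. REDUCTION TO ELEMENTARY MATRICES

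The diagonal of a matrix is an average of signed permutations of its singular values; the possible diagonals were determined by Thompson [11]. These permutations can be far from a nearly diagonal matrix. It will now be shown that elementary matrices can take their place while staying close. All random objects below take finitely many values, and $\mathbb E$ denotes expectation.

Throughout this section $B$ is fixed, $m\ge2$, and

$$s=\sigma(B),\qquad b=\operatorname{diag}B,\qquad S=\operatorname{Diag}s,\qquad H=B-S,\qquad\eta=\sigma(H).$$

For an $m\times n$ matrix $K$ put $\delta(K)=\sigma(S+K)-s-\operatorname{diag}K$. Then

$$\delta(0)=0,\qquad\delta(H)=s-b,\qquad\delta(K)-\delta(K')\prec2\sigma(K-K').\tag{3.1}$$

The case in which $m=n$ and $s_n>\eta_1$ will be called *exceptional*. In that case let $\mathcal C$ be the cone $c_1\ge\dots\ge c_{n-1}\ge|c_n|$. Otherwise let $\mathcal C$ be the cone $c_1\ge\dots\ge c_n\ge0$.

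LEMMA 1. *Let $\sigma_1(K)\le\eta_1$, $L>0$ and $1\le q\le n$. If $p$ has at most $q$ nonzero components and $Ls-p\in\mathcal C$, then*

$$p^T\delta(K)\le11L\sum_{r\le q}\sigma_r(K)^2.$$

*Proof.* Let $X$ be a set of $q$ indices containing the support of $p$. Put $\lambda=\sigma(S+K)$ and $T=\sum_{r\le q}\sigma_r(K)$. Obtain $K^\circ$ from $K$ by annulling the off-diagonal entries in the rows and columns $X$. It is an average of matrices obtained from $K$ by changing signs of rows and columns, so $\sigma(K^\circ)\prec\sigma(K)$.

Define $y_i=(S+K)_{ii}$ for $i\in X$. In the other positions of $y$ place, in descending order, the singular values of $S+K$ with the rows and columns $X$ deleted. Then $y^*=\sigma(S+K^\circ)$, and Mirsky's inequality applied to this submatrix gives $y-s\prec\sigma(K^\circ)\prec\sigma(K)$. Moreover $y$ is the diagonal of a matrix $Y$ orthogonally equivalent to $S+K$.

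We claim that $c^T(\lambda-y)\ge0$ for $c\in\mathcal C$. If $c_n\ge0$, this follows from $y\prec\lambda$. In the exceptional case it remains to check $c=(1,\dots,1,-1)^T$, which generates $\mathcal C$ together with those vectors. Since $\sigma_1(K)<s_n$, all principal minors of $S+K$ are positive, so $\det Y>0$. Changing the sign of the last row of $Y$ gives $c^Ty=\sum\lambda_iQ_{ii}$ for an orthogonal $Q$ of determinant $-1$. As $Q_{ii}\le1$ and $\operatorname{trace}Q\le n-2$, this is at most $\sum\lambda_i-2\lambda_n=c^T\lambda$.

Taking $c=Ls-p$ yields

$$p^T\delta(K)=p^T(\lambda-y)\le Ls^T(\lambda-y)=\frac L2\left[\|\lambda\|_2^2-\|y\|_2^2+(y-\lambda)^T(y+\lambda-2s)\right].\tag{3.2}$$

Here $\|\lambda\|_2^2-\|y\|_2^2$ is the sum of the squares of the annulled entries, which is at most $2\sum_{r\le q}\sigma_r(K)^2$.

To bound the last term, put $\theta=T/q$ and let $y_i'$ be the point of $[s_i-\theta,s_i+\theta]$ nearest to $y_i$. At most $q$ components move, so $\|y-y'\|_1\le T$. The vector

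$$z_i=\max\big(\{0,\ s_i-\theta\}\cup\{y'_k:k\ge i,\ k\notin X\}\big)$$

is nonnegative and nonincreasing. It agrees with $y'$ outside $X$, and $|z_i-s_i|\le\theta$ for all $i$. Hence $\|y-z\|_1\le3T$. Rearrangement is an $l_1$ contraction, so $\|y-y^*\|_1\le6T$.

The matrix $K-K^\circ$ has rank at most $2q$ and singular values $\prec2\sigma(K)$, so $\|y^*-\lambda\|_1\le4T$. Since also $y-\lambda\prec2\sigma(K)$, we obtain $y-\lambda\prec10(\sigma_1(K),\dots,\sigma_q(K))$. Together with $y+\lambda-2s\prec2\sigma(K)$ and (3.2), this proves the lemma. ■

The next construction is a sequential form of isotonic approximation. Let $h\in\mathbb R^n$ and set $h_{n+1}=s_{n+1}=0$. List the indices $1,\dots,n$ in any order which ends with $n$.

LEMMA 2. *There are vectors $h^L$, $L>0$, with the following properties, in which $\gamma\ge0$.*

*(i) Both $Ls-h^L$ and $Ls-(h^{2L}-h^L)$ belong to $\mathcal C$.*

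*(ii) Let $Z$ be an initial segment of the list, with $n\notin Z$ in the exceptional case. If $h_i-h_k\le\gamma+L(s_i-s_k)$ for all $i<k$ in $Z\cup\{n+1\}$, then $|h_i-h_i^L|\le\gamma$ on $Z$.*

*(iii) In the exceptional case, if that hypothesis holds for $Z=\{1,\dots,n-1\}$ and $h_{n-1}\pm h_n\le\gamma+L(s_{n-1}\pm s_n)$, then $|h_n-h_n^L|\le2\gamma$.*

*Proof.* Put $g=Ls-h$. Begin with $c_0=+\infty$ and $c_{n+1}=0$, and treat the indices in the order of the list. If $i<j<k$ are the nearest neighbours of $j$ already treated, let $c_j$ be the point of $[c_k,c_i]$ nearest to $g_j$. For $j=n$ in the exceptional case, use $[-c_{n-1},c_{n-1}]$ instead. Define $h^L=Ls-c$.

Let $g'=g+Ls$ and $c'$ be the corresponding vectors for $2L$. Clearly $c\in\mathcal C$, and (i) asks that $c'-c\in\mathcal C$ as well.

Leave aside the exceptional last step. At every stage, neighbouring treated indices $i<k$ with $c_i>c_k$ satisfy

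$$c_i\le g_i,\quad c_i'\ge c_i+Ls_i,\qquad c_k\ge g_k,\quad c_k'\le c_k+Ls_k,\tag{3.3}$$

where the conditions on $i=0$ are void and $g_{n+1}=0$. This is true initially. Inserting $j$ between $i$ and $k$ creates no such pair if $c_i=c_k$, so suppose that $c_i>c_k$. If $c_i>c_j$, then

$$c_j=\max(g_j,c_k)\ge g_j,\qquad c_j'\le\max(g_j',c_k')\le c_j+Ls_j.$$

If $c_j>c_k$, then

$$c_j=\min(g_j,c_i)\le g_j,\qquad c_j'\ge\min(g_j',c_i')\ge c_j+Ls_j.$$

Thus (3.3) persists.

For neighbours $1\le i<k$ we now have $c'_i-c_i\ge c'_k-c_k$. This follows from (3.3) if $c_i>c_k$, and from $c_i'\ge c_k'$ otherwise. It proves (i) outside the exceptional case.

For (ii), the hypothesis says that $g_k\le g_i+\gamma$ for $i<k$ in $Z\cup\{n+1\}$. Stop when exactly $Z$ has been treated. Given $j\in Z$, let $i$ and $k$ be the smallest and largest treated indices with $c_i=c_j=c_k$. By (3.3),

$$g_j-\gamma\le g_i\le c_j\le g_k\le g_j+\gamma.$$

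In the exceptional last step, (i) requires $|c_n'-c_n|\le c_{n-1}'-c_{n-1}$. This is clear if $c_{n-1}=0$. Otherwise (3.3) gives $c_{n-1}'-c_{n-1}\ge Ls_{n-1}\ge g_n'-g_n\ge0$. The inequality then follows because $c_n$ is the median of $g_n$ and $\pm c_{n-1}$, and similarly for $c'_n$. Under the hypotheses of (iii), $|g_n|\le g_{n-1}+\gamma\le c_{n-1}+2\gamma$, whence $|g_n-c_n|\le2\gamma$. ■

A *matching* $M$ is a sequence $\alpha_1,\alpha_2,\dots$ of at most $\operatorname{rank}H$ roots with disjoint supports; it may be empty. All its roots have the form $e_i\pm e_k$, except that $\alpha_1=e_n$ is permitted outside the exceptional case. Put

$$v(M)=\sum_r\xi_r\alpha_r,\qquad \xi_r=\frac{\eta_r^2}{\eta_r+\alpha_r^Ts}.$$

The following estimate is the main step. The dyadic splitting in its proof is suggested by the $K$-method of interpolation [2].

LEMMA 3. *The vector $2^{-10}(s-b)$ is a convex combination of the vectors $v(M)$.*

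*Proof.* Assume that $H\ne0$. By separation, it is enough to find for each $h\in\mathbb R^n$ a matching with $h^T(s-b)\le2^{10}h^Tv(M)$.

*Choice of the matching.* At step $r=1,\dots,\operatorname{rank}H$, consider the permitted roots $\alpha$ whose supports avoid those already chosen. Let $\gamma(r)$ be the largest of $0$ and the numbers

$$\frac{h^T\alpha}{1+\alpha^Ts/\eta_r}.$$

If $\gamma(r)>0$, choose a maximizer $\alpha_r$. The sequence $\gamma(r)$ is nonincreasing, and $h^Tv(M)=\sum_r\eta_r\gamma(r)$.

For $0\le j\le J=\lfloor\log_2\operatorname{rank}H\rfloor$ define

$$\tau_j=\eta_{2^j},\qquad\gamma_j=2\gamma(2^j),\qquad L_j=\gamma_j/\tau_j,\qquad \beta_j=2^j\tau_j\gamma_j.$$

By monotonicity, $\beta=\sum_j\beta_j\le4h^Tv(M)$.

Let $X_0=\emptyset$ and $X_{J+1}=\{1,\dots,n\}$. For $1\le j\le J$, let $X_j$ consist of $X_{j-1}$, the indices covered before step $2^j$, and the largest index not then covered, if there is one. Then $|X_j|\le3\cdot2^j$ for $j\le J$.

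For $j\le J$ and $i<k\le n+1$ outside $X_j$,

$$h_i-h_k\le\tfrac12\gamma_j+L_j(s_i-s_k),\tag{3.4}$$

unless $(j,i,k)=(0,n,n+1)$ in the exceptional case. For $k\le n$ this follows from the root $e_i-e_k$. For $k=n+1$, average the inequalities for $e_i\pm e_l$, where $l>i$ is uncovered. Such an $l$ exists unless $j=0$ and $i=n$, when the root $e_n$ is used.

The *depth* of $i$ is the largest $j$ with $i\notin X_j$. The index $n$ has depth zero. Apply Lemma 2 with the indices listed by decreasing depth, using the roots $e_{n-1}\pm e_n$ for part (iii). It gives

$$|h_i-h_i^L|\le\gamma_j\qquad\text{if } j\le\operatorname{depth}(i)\text{ and }L\ge L_j.\tag{3.5}$$

*Splitting of $H$ and $h$.* In a fixed singular value decomposition of $H$, annul the first $2^j-1$ singular values to obtain $K_j$, and put $\delta^j=\delta(K_j)$. By (3.1), $\delta^0=s-b$, $\delta^{J+1}=0$, and for $j\le J$

$$\|\delta^j-\delta^{j+1}\|_1\le2^{j+1}\tau_j,\qquad\delta^j\prec2\sigma(K_j),\qquad\|\delta^j\|_\infty\le2\tau_j.\tag{3.6}$$

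Let $L$ range over the powers of two from $L_-$ to $L_+$, where $L_+\ge\max_jL_j$. Put $p^L=h^{2L}-h^L$ for $L<L_+$, and $p^{L_+}=h-h^{L_+}$. Then

$$\sum_{L'\ge L}p^{L'}=h-h^L.\tag{3.7}$$

Call $j\in\{0,\dots,J\}$ *good* for $L$ if $L_j\le L$, and *bad* otherwise. If the depth of $i$ is bad, let $j(L,i)$ be the first member of the maximal run of bad integers containing it. If the depth is good, let $j(L,i)=J+1$. Then

$$h^T\delta^0=(h^{L_-})^T\delta^0+T_1+T_2,$$

where

$$T_1=\sum_{L,i}p^L_i\sum_{j<j(L,i)}(\delta_i^j-\delta_i^{j+1}),\qquad T_2=\sum_{L,i}p_i^L\delta_i^{j(L,i)}.$$

By Lemma 1, $(h^{L_-})^T\delta^0\le11L_-\|\eta\|_2^2$.

*The sum $T_1$.* Fix $i$, of depth $l$. For $j\le l$, the condition $j<j(L,i)$ means that some integer in $[j,l]$ is good. It therefore holds for all $L$ from some value onwards. By (3.7) and (3.5), the sum of the corresponding $p_i^L$ has modulus at most $\gamma_j$.

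For $j>l$, the condition means that $l$ is good. The sum of the corresponding $p_i^L$ is then independent of $j$ and has modulus at most $\gamma_l$. These values of $j$ thus contribute at most $\gamma_l|\delta_i^{l+1}|$. By (3.6),

$$T_1\le\sum_j2^{j+1}\tau_j\gamma_j+\sum_{l<J}2\tau_{l+1}\gamma_l|X_{l+1}|\le14\beta.$$

*The sum $T_2$.* Fix $L<L_+$ and a maximal bad run $I=[j_1,j_2]$. Write $p=p^L$, and let $Z=X_{j_2+1}\setminus X_{j_1}$ be the set of indices with depth in $I$. With $\gamma_{-1}=\infty$ and $\gamma_{J+1}=0$, it follows from (3.5) that $|p_i|\le2\gamma_{j_1-1}$ outside $X_{j_1}$, and $|p_i|\le2\gamma_{j_2+1}$ outside $X_{j_2+1}$. Define

$$\hat p_i=\operatorname{sign}(p_i)\min\{(|p_i|-2\gamma_{j_2+1})_+,\ 2\gamma_{j_1-1}\}.$$

This is an odd, nondecreasing, 1-Lipschitz function of $p_i$. Hence $Ls-p\in\mathcal C$ implies $Ls-\hat p\in\mathcal C$. Also $\hat p$ vanishes outside $X_{j_2+1}$, so

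$$\sum_{i\in Z}p_i\delta_i^{j_1}=\hat p^T\delta^{j_1}+\sum_{i\in Z}(p_i-\hat p_i)\delta_i^{j_1}-\sum_{i\in X_{j_1}}\hat p_i\delta_i^{j_1}.\tag{3.8}$$

Let $q=|X_{j_2+1}|$. Either $j_2=J$ or $q\le6\cdot2^{j_2}$, and in both cases

$$\sum_{r\le q}\sigma_r(K_{j_1})^k\le7\sum_{j\in I}2^j\tau_j^k,\qquad k=1,2.$$

By Lemma 1, the first term on the right of (3.8) is at most $77L\sum_I2^j\tau_j^2$. On $Z$ we have $|p_i-\hat p_i|\le2\gamma_{j_2+1}\le2L\tau_{j_2}$. By (3.6), the second term is therefore at most $28L\sum_I2^j\tau_j^2$.

The third term is absent if $j_1=0$. Otherwise $\tau_{j_1}<\gamma_{j_1}/L\le\tau_{j_1-1}L_{j_1-1}/L$, and the term is at most

$$3\cdot2^{j_1}\cdot2\gamma_{j_1-1}\cdot2\tau_{j_1}\le24\beta_{j_1-1}L_{j_1-1}/L.$$

Since $L2^j\tau_j^2=\beta_jL/L_j$ for bad $j$, summation over the runs and over $L$ gives

$$T_2\le\sum_j\beta_j\Big(105\sum_{L<L_j}\frac L{L_j}+24\sum_{L\ge L_j}\frac{L_j}L\Big)\le258\beta.$$

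Letting $L_-\to0$, we have $h^T(s-b)\le272\beta$.

*The constant.* The numbers $\gamma_j$ contain a factor 2 which is needed only in (3.5) for $j=0$, $i=n$. For $j\ge1$, Lemma 2(ii) and (3.4) give (3.5) with $\gamma_j/2$. It is simpler to recover the stated constant by noting that the factor 7 above can be replaced by 6. Indeed

$$|X_j|\le2(2^j-1)+j\le\tfrac52\,2^j\qquad(1\le j\le J),$$

so $q\le5\cdot2^{j_2}$ when $j_2<J$. This replaces 105 by 90, and gives

$$h^T(s-b)\le(14+180+48)\beta=242\beta\le2^{10}h^Tv(M).\qquad■$$

The factor $2^{-10}$ must now be removed. An *edge* $e$ is a root $\alpha_e$ with a weight $Q_e>0$. Its *ends* $i\in e$ are the indices in the support of $\alpha_e$. In a finite family of edges, in which roots may be repeated, the *load* $\ell_i$ is the total weight of the edges with an end at $i$.

LEMMA 4. *Let $y\in\mathbb R^n$ and $\Delta_e=\alpha_e^Ty$.*

*(i) If $\sum_{i\in e}\ell_i\le\Delta_e$ for every edge, there is a random product $W$ of reflections $R_{\alpha_e}$ with disjoint supports such that $\mathbb EWy=y-\sum_eQ_e\alpha_e$.*

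*(ii) Suppose that $\sum_{i\in e}\ell_i\le\Delta_e/2$ for every edge, and that the edges are divided into groups. Let $\mu_g$ bound both the total weight of group $g$ and every $\Delta_e$ in it. Then $W$ can be chosen so that also $Wy-y\prec6\mu$ always.*

*Proof.* Take the edges in decreasing order of $\Delta_e$. Assign to $e$ a set $\Omega_e\subset[0,1]$ of measure $Q_e/(\kappa_{\alpha_e}\Delta_e)$, disjoint from the sets of earlier edges which share an end with $e$. This is possible, because the measures of all these sets, including $\Omega_e$, add up to at most $\sum_{i\in e}\ell_i/\Delta_e$. Let $W(\omega)$ be the product of the reflections with $\omega\in\Omega_e$. This proves (i).

For (ii), let $\Gamma_g(\omega)$ be the sum of $\Delta_e$ over the edges of group $g$ already placed at $\omega$. Its integral is at most $\mu_g$, so $\{\Gamma_g>2\mu_g\}$ has measure at most $1/2$. This set can therefore be avoided too when an edge of group $g$ is placed, and then $\Gamma_g\le3\mu_g$ everywhere. An edge contributes a vector of $l_1$ norm $2\Delta_e$ to $Wy-y$, and any $r$ components involve at most $r$ groups. The result follows. ■

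THEOREM 1. *For every real $m\times n$ matrix $B$ there is a random elementary matrix $E$ with $\mathbb E\operatorname{diag}E=\operatorname{diag}B$ such that, for every value of $E$,*

$$\sigma(E)=\sigma(B)\qquad\text{and}\qquad\sigma(E-D)\prec2^{20}\sigma(B-D)\ \text{ for all diagonal } D.$$

*Proof.* If $m=1$, take $E=B$. Otherwise apply a signed permutation so that $b_1\ge\dots\ge b_n\ge0$. By Lemma 3 there are probabilities $\pi_M$ with

$$s-b=2^{10}\sum_M\pi_M\sum_r\xi_r\alpha_r.\tag{3.9}$$

Call a term *long* if $\alpha_r^Ts\ge64\eta_r$, and *short* otherwise. When $m=n$, a term with root $e_n$ is short, because it occurs only if $s_n\le\eta_1$.

*Long terms.* Choose $M$ with probability $\pi_M$. Form an elementary matrix $E_1$ from $y=s$ and the long terms of $M$, with

$$t_{\alpha_r}^2=\frac{2^{11}\xi_r}{\kappa_{\alpha_r}\alpha_r^Ts}\le\frac12.$$

By (2.3), $s-\mathbb E\operatorname{diag}E_1$ is twice the sum of the long terms of (3.9). The components of $w$ on the support of $\alpha_r$ have modulus at most $64\eta_r$, so $\sigma(E_1-S)\prec128\eta$.

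*Short terms.* Regard the nonzero short terms as edges, with weights $2^{10}\pi_M\xi_r$ and lengths $\Delta_e=\alpha_e^Ts$. Let $\ell$ be their load vector, which is kept fixed from now on. As $\xi_r\le\eta_r$, we have $\ell\prec2^{11}\eta$. Call an edge *free* if $\Delta_e>8\ell_i$ at each of its ends. The remaining edges form the *pool*.

Treat $j=1,\dots,n$ in turn. While the pool has two edges whose roots $\alpha,\alpha'$ have opposite signs at $j$, subtract the smaller weight $Q$ from both and create an edge for $Q(\alpha+\alpha')$. The sum $\alpha+\alpha'$ is a root or equals $2e_i$; in the latter case use the root $e_i$ with weight $2Q$. The new edge joins the pool unless it is free.

Each operation removes an edge at $j$, creates none there, and introduces no new sign elsewhere. The process therefore terminates, and at the end the roots in the pool have a common sign at each index. The sum $\sum Q_e\alpha_e$ is unchanged, and neither the total loads nor the pool loads have increased.

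Group the free edges as follows. Those present initially are grouped by their position $r$ in the matching, with $\mu_r=2^{11}\eta_r$. A newly created free edge is assigned to an index $i$ which maximizes $\ell_i$ over the ends of its two parents. Its length is at most $16\ell_i$, and its creation lowers the pool load at $i$ by at least its weight. The edges assigned to $i$ thus have total weight at most $\ell_i$, and they form a group with bound $16\ell_i$. Altogether $\mu\prec34\cdot2^{10}\eta$.

Lemma 4(ii) applies to the free edges with $y=s$, even after their weights are doubled. It gives $E_2=\operatorname{Diag}(Ws)$ with

$$s-\mathbb E\operatorname{diag}E_2=2\sum_{\rm free}Q_e\alpha_e,\qquad\sigma(E_2-S)\prec204\cdot2^{10}\eta.$$

Let $E_0$ be $E_1$ or $E_2$, each with probability $1/2$. By (3.9),

$$u=\mathbb E\operatorname{diag}E_0=b+\sum_{\rm pool}Q_e\alpha_e.$$

*The pool.* This last step is a discrete relative of the martingale couplings of Jourdain and Margheriti [7]. For a pool edge, $\alpha_e^Tb\ge0$. Because of the common signs, $\alpha_e^T(u-b)$ is the sum of the pool loads at its ends. Lemma 4(i), with $y=u$, gives a random $W'$ with $\mathbb EW'u=b$, which may be taken independent of $E_0$. Every pool edge has $\alpha_e^Ts\le8\ell_i$ at one of its ends, so $W's-s\prec16\ell\prec32\cdot2^{10}\eta$.

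The matrix $E=W'\cdot E_0$ is elementary, with $\sigma(E)=s$ and $\mathbb E\operatorname{diag}E=b$. Since $E-S=W'\cdot(E_0-S)+\operatorname{Diag}(W's-s)$, we have $\sigma(E-S)\prec236\cdot2^{10}\eta$.

Finally let $D=\operatorname{Diag}d$ and $\zeta=\sigma(B-D)$. Then $b-d\prec\zeta$ and $s-b\prec\sigma(B-\operatorname{Diag}b)\prec2\zeta$. Hence $s-d\prec3\zeta$ and $\eta\prec4\zeta$. Therefore $\sigma(E-D)\prec(944\cdot2^{10}+3)\zeta\prec2^{20}\zeta$. ■

## 4. SUBGRADIENTS WITH REMAINDER

A function $\rho:\mathbb R^n\to\mathbb R$ with $\rho(0)=0$ will be called a *loss* if $u\prec v$ implies $\rho(u)\ge\rho(v)$, and a *gain* if it is convex and symmetric. A gain is nondecreasing with respect to $\prec$. For $c\ge1$, define the weaker remainder $\rho_c$ by $\rho_c(z)=\rho(cz)$ for a loss and $\rho_c(z)=\rho(z/c)$ for a gain.

Let $\partial^\sharp_\rho f(a)$ be the set of $d\in\mathbb R^n$ such that

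$$f(y)\ge f(a)+d^T(x-a)+\rho(|y-a|+|w|)\tag{4.1}$$

for every configuration, where $x$ and $w$ are given by (2.2). No matrices occur in this condition. The parameters $t_\alpha$ enter the linear term quadratically and the argument of the remainder linearly.

THEOREM 2. *Let $f:\mathbb R^n\to(-\infty,\infty]$ be symmetric, let $F=f\circ\sigma$ be finite at $A$, and put $a=\sigma(A)$. Let $\rho$ be a loss or a gain, and let $C=2^{23}$. For any singular value decomposition $A=U(\operatorname{Diag}a)V^T$ and any $G=U(\operatorname{Diag}d)V^T$:*

*(i) if $G\in\partial_\rho F(A)$, then $d\in\partial^\sharp_{\rho_7}f(a)$;*

*(ii) if $d\in\partial^\sharp_\rho f(a)$, then $G\in\partial_{\rho_C}F(A)$.*

*If $\rho$ is a gain, or a loss with $\rho(z)=o(\|z\|_2)$ as $z\to0$, then*

$$\partial_\rho F(A)\subset\{U(\operatorname{Diag}d)V^T:\ A=U(\operatorname{Diag}a)V^T,\ d\in\partial^\sharp_{\rho_7}f(a)\}\subset\partial_{\rho_{7C}}F(A).\tag{4.2}$$

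*Proof.* For (i) and (ii) we may take $A=\operatorname{Diag}a$ and $G=\operatorname{Diag}d$. Part (i) follows on putting an elementary matrix in (1.1) and using (2.3) and (2.4).

Let $\rho$ be a loss and let $d$ satisfy (4.1). Given $B$, take $E$ from Theorem 1. By (2.3) and (2.4),

$$F(B)=F(E)\ge F(A)+\langle G,E-A\rangle+\rho(7\cdot2^{20}\sigma(B-A)).$$

As $G$ is diagonal, taking expectations proves (ii) for a loss.

Now let $\rho$ be a gain. The function $\Phi(X)=\rho(\sigma(X)/2)$ is finite, convex and orthogonally invariant. By (4.1) and (2.4),

$$F(E)\ge F(A)+\langle G,E-A\rangle+\Phi(E-A)\tag{4.3}$$

for every elementary $E$. The conjugate $\Phi^*$ is also convex and orthogonally invariant, so $\sigma(X)\prec\sigma(X')$ implies $\Phi^*(X)\le\Phi^*(X')$.

Given $B$, put $c=2^{20}$, choose $Z\in\partial\Phi((B-A)/c)$, and apply Theorem 1 to $Y=G+Z/c$. Each value $Y'=U_0(\operatorname{Diag}y')V_0^T$ of the resulting random matrix satisfies $\sigma(Y'-G)\prec\sigma(Z)$. Choose a signed permutation $y$ of $\sigma(B)$ with $y^Ty'=\sigma(B)^T\sigma(Y)$. Then $E=U_0(\operatorname{Diag}y)V_0^T$ is elementary, and $\langle Y',E\rangle\ge\langle Y,B\rangle$. By (4.3) and Fenchel's inequality,

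$$\begin{aligned}F(B)=F(E)&\ge F(A)+\langle Y',E-A\rangle-\Phi^*(Y'-G)\\&\ge F(A)+\langle Y,B\rangle-\langle Y',A\rangle-\Phi^*(Z).\end{aligned}$$

Since $A$ is diagonal, the expectation of the last line is

$$F(A)+\langle Y,B-A\rangle-\Phi^*(Z)=F(A)+\langle G,B-A\rangle+\Phi((B-A)/c).$$

This proves (ii) for a gain.

For (4.2) it remains to show that every $G\in\partial_\rho F(A)$ is diagonal in some singular value decomposition of $A$. The argument is the usual one (compare [9]). Put $B=e^{tK}A$ and $B=Ae^{tK}$ in (1.1), with $K$ skew-symmetric, and let $t\to0$ from both sides. It follows that $GA^T$ and $A^TG$ are symmetric.

Fix a singular value decomposition and set $a_i=0$ for $i>n$. The two symmetries show that the $(i,k)$ entry of $U^TGV$ vanishes unless $a_i=a_k$, and that the blocks belonging to positive singular values are symmetric. Diagonalize these blocks by orthogonal similarities, and the remaining block by a singular value decomposition. This leaves $\operatorname{Diag}a$ unchanged. Now (i) and (ii) give (4.2). ■

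In (2.2), $x$ is a convex combination of signed permutations of $y$. Hence $\partial^\sharp_0f(a)=\partial f(a)$, and for $\rho=0$ the inclusions (4.2) say exactly that $\partial F(A)$ is the set (2.1).

EXAMPLE 1. For other remainders the parameters $t_\alpha$ cannot be dropped. Let $m=n=2N$, and divide the coordinates into $N$ consecutive pairs. On the $k$th pair put

$$a=(c_k+2^k,\ c_k-2^k),\qquad d=(\nu c_k-2^k,\ \nu c_k+2^k),\qquad c_k=(N+1-k)2^{N+2}.$$

Let $f$ be $0$ at the signed permutations $y$ of $a$, and $\infty$ elsewhere.

If $y$ arises by interchanges within the pairs $k\in I$, then

$$d^T(y-a)=\sum_{k\in I}4^{k+1}\le2\|y-a\|_\infty^2.$$

For every other signed permutation, $d^T(y-a)<0$ once $\nu$ is large. Thus $f(y)\ge f(a)+d^T(y-a)-2\|y-a\|_\infty^2$ for all $y\in\mathbb R^n$.

Now take $y=a$ and the roots $e_{2k-1}-e_{2k}$ with parameters $2^{-k}$. With $A=\operatorname{Diag}a$ and $G=\operatorname{Diag}d$, the elementary matrix $E$ satisfies

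$$F(E)=F(A),\qquad\langle G,E-A\rangle=4N,\qquad\sigma_1(E-A)=2.$$

A matrix remainder $-c\,\sigma_1(B-A)^2$ therefore needs $c\ge n/2$, although $c=2$ suffices for vectors.

EXAMPLE 2. Let $\|\cdot\|$ be the trace norm, let $A=U(\operatorname{Diag}a)V^T$ be any singular value decomposition, and put $G=U\operatorname{Diag}(1,\dots,1)V^T$. Define

$$r(z)=\max_\pi\sum_i\frac{z_{\pi(i)}^2}{a_i+|z_{\pi(i)}|},$$

where $\pi$ runs over the permutations and $0/0=0$. This function is convex and symmetric, so $-r$ is a loss.

Given a configuration, put $z=|y-a|+|w|$ and $\phi_i=z_i^2/(a_i+z_i)$. The contributions to $\|y\|_1-\sum x_i$ can be bounded as follows.

- If $y_i<0$, then $|y_i|-y_i\le2(z_i-a_i)\le2\phi_i$.
- A root $e_i-e_k$ contributes nothing.
- Any other root contributes $2t^2u$, where $t=t_\alpha$ and $u=\alpha^Ty$. If $u>0$, let $i$ be an end with the largest $z_i$. Then $tu\le z_i$ and $a_i\le u+2z_i$, so $2t^2u\le8\phi_i$.

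Hence $\|y\|_1-\sum x_i\le10r(z)$. Apply Theorem 2(ii) to $f=-\|\cdot\|_1$, and use $r(Cz)\le C^2r(z)$. For all $A$ and $R$, of any size and rank, this gives

$$0\le\|A+R\|-\|A\|-\langle G,R\rangle\le10C^2\,r(\sigma(R)).$$

The inequality on the left expresses the known fact that $G$ is a subgradient [12]. The one on the right bounds the error of this linearization uniformly in the dimensions.
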